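# Global and Optimal Guarantees for Robust Asymmetric Low-rank Matrix Recovery at Every Search Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an asymmetric matrix of unknown rank $r$ from a convex, non-smooth loss that is $L$-Lipschitz and $\mu$-sharp on low-rank matrices. With $\chi=L/\mu$, the guarantees for preconditioned subgradient methods need a close initialization and order $\chi^2\log(1/\epsilon)$ iterations. We give an algorithm for losses that are sums over measurements, such as the $\ell_1$ loss. If the loss is sharp up to rank of order $\chi^2r$, the algorithm converges *from any starting point and for every search rank $d\ge r$* in
$$O\big(\chi^2r/d+\chi\log(1/\epsilon)\big)$$
iterations, whatever the spectrum of the target. Both terms are optimal among deterministic methods. With sharpness only up to a smaller rank, convergence holds in an explicit basin that grows with that rank. We also show that the published guarantee for fixed damping fails as stated.

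## 1. Introduction

Many estimation problems ask for a low-rank matrix $X_\star\in\mathbb R^{m\times n}$ given measurements of which some are grossly wrong. A common approach minimizes a robust loss $\mathcal L$ over products $\mathbf L\mathbf R^\top$ of factors with $d$ columns. The rank $r$ of $X_\star$ is seldom known, so the *search rank* $d$ is an overestimate.

Plain subgradient steps on the factors slow down when $X_\star$ is ill-conditioned. Tong et al. (2021) removed this effect for $d=r$ by preconditioning. For $d\ge r$, Giampouras, Cai and Vidal (2025) proposed the algorithm OPSA:
$$
\begin{aligned}
\mathbf L_{t+1}&=\mathbf L_t-\eta_tS_t\mathbf R_t(\mathbf R_t^\top\mathbf R_t+\lambda I)^{-1},\\
\mathbf R_{t+1}&=\mathbf R_t-\eta_tS_t^\top\mathbf L_t(\mathbf L_t^\top\mathbf L_t+\lambda I)^{-1}.
\end{aligned}\tag{1}
$$
Here $S_t\in\partial\mathcal L(\mathbf L_t\mathbf R_t^\top)$, the damping $\lambda$ is fixed, and $\eta_t$ is a Polyak step. Their main theorem asserts convergence in $O(\chi^2\log(1/\epsilon))$ iterations from an initial error of order $\sigma_r/(\chi\sqrt\kappa)$, where $\sigma_r$ is the least nonzero singular value of $X_\star$ and $\kappa$ is its condition number. Díaz et al. (2025) later proved local linear convergence with decreasing damping.

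These guarantees are local, are at least quadratic in $\chi$, and gain nothing from the extra columns. This raises a question.

> **Q:** *How many iterations does robust recovery take with **no initialization**, and how does the answer depend on the **search rank**?*

**Table 1.** Guarantees for the $\ell_1$ loss, up to constants.

| Algorithm | Search rank | Sharp up to rank | Initial error | Iterations |
|---|---|---|---|---|
| Tong et al. (2021) | $d=r$ | $r$ | $\sigma_r/\chi$ | $\chi^2\log\frac1\epsilon$ |
| OPSA, as claimed | $d\ge r$ | $d$ | $\sigma_r/(\chi\sqrt\kappa)$ | $\chi^2\log\frac1\epsilon$ |
| Díaz et al. (2025) | $d\ge r$ | $d$ | local | $\chi^2\log\frac1\epsilon$ or more |
| **Theorem 5.3** | $d\ge r$ | $r$ | $\sigma_r/\chi$ | $\chi\log\frac1\epsilon$ |
| **Theorem 5.3** | $d\ge r$ | $d$ | $\sqrt{d-r+1}\,\sigma_r/\chi$ | $\chi\log\frac1\epsilon$ |
| **Corollary 5.4** | $d\ge r$ | $\chi^2r$ | **arbitrary** | $\chi^2r/d+\chi\log\frac1\epsilon$ |

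### 1.1. Main Contributions

- We prove global convergence in $O(\chi^2r/d+\chi\log(1/\epsilon))$ iterations, keeping only matrices of rank $O(d)$. The lack of an initialization costs one additive term, which is free of $\kappa$ and $\epsilon$ and *decreases* with overparameterization.
- We prove a matching lower bound for deterministic methods (Theorem 5.8). This determines the trade-off between search rank and iterations.
- Under the landscape assumptions of Giampouras et al., we enlarge their basin by a factor of order $\sqrt{\kappa(d-r+1)}$ for every convex loss. For separable losses we also replace $\chi^2$ by $\chi$. A $2\times2$ example shows that (1) does not satisfy the bound claimed for it (Proposition 5.7).

### 1.2. Notation

The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. We write $[X]_j$ for a rank-$j$ truncated SVD of $X$. We abbreviate $\mathcal L_\star=\mathcal L(X_\star)$ and $\sigma_i=\sigma_i(X_\star)$, with $\sigma_i=\infty$ for $i\le0$. The letter $C$ denotes absolute constants.

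## 2. Related Work

**Preconditioned and accelerated methods.** Sharpness-based analysis of factored recovery was developed by Charisopoulos et al. (2021). Damping proportional to the error appears in Zhang et al. (2023) and Díaz et al. (2025). The latter also remark that the limit of OPSA may differ from the ground truth. For robust phase retrieval, Zheng et al. (2024) obtain a local complexity linear in a condition number, times a data-dependent factor. Their bound, like those from smoothing (Nesterov, 2005) and restarted primal-dual methods (Colbrook, 2021), involves Euclidean operator norms of the measurements. Ours depends on the measurements only through $L$ and $\mu$.

**Global guarantees.** Ma and Fattahi (2023) analyze small initialization under a stronger condition on subgradients, with bounds that depend on $\kappa$. Yang et al. (2026) obtain a sublinear rate for a spectral method. Ding and Wang (2023) show that a convex formulation is sharp under restricted isometry at rank of order $\chi^2r$, the level used here. Their method has full-rank iterates and a complexity quadratic in a nuclear-norm condition number. For smooth losses, Jain et al. (2014) and Zhang (2022) obtain global results once $d/r$ exceeds a power of the loss's condition number. We need only $d\ge r$.

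**Tools.** Pairing an optimistic player with a player who moves second follows Rakhlin and Sridharan (2013) and Wang and Abernethy (2018). Lemma A.4 is a version of the adaptive regret bounds of Duchi et al. (2011) and Mohri and Yang (2016). Lemma A.5 adapts the Gaussian proof of the little Grothendieck inequality (see Pisier, 2012). Low-rank steps over a nuclear-norm ball appear in Allen-Zhu et al. (2017), and we analyze ours by Maurey's sampling argument (Pisier, 1981). Constraining only the normal component resembles the truncated nuclear norm of Hu et al. (2013). Working with measurement vectors and a sketch follows Yurtsever et al. (2017), and our sketch uses the shrinkage idea of Liberty (2013).

## 3. Problem Formulation

Let $X_\star$ have rank $r\ge1$, and let $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$ be convex. We call $\mathcal L$ *separable* if it is given as
$$\mathcal L(X)=\sum_{i=1}^p\ell_i(\mathcal A_i(X)),\tag{2}$$
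with convex $\ell_i:\mathbb R\to\mathbb R$ and nonzero linear functionals $\mathcal A_i$. Write $\mathcal A=(\mathcal A_i)_{i\le p}$.

The domain of the conjugate $\ell_i^*$ is an interval whose endpoints are the limiting slopes of $\ell_i$. Let $w_i$ be its length and $c_i$ its midpoint. Under our assumptions $w_i$ is finite; see (10).

### 3.1. Matrix Sensing

The main example has data $y=\mathcal A(X_\star)+o$, where the outlier vector $o$ takes arbitrary values on an unknown set $\mathcal S$ and vanishes elsewhere. The loss $\mathcal L(X)=\|y-\mathcal A(X)\|_1$ is separable, with $w_i=2$ and $c_i=0$.

## 4. Accelerated Overparameterized Subgradient Algorithm

The algorithm halves an error bound $\rho$ in each epoch. An epoch consists of one or more *trials*, indexed by a guess $\omega$ of how much of $X_\star$ lies outside the current singular subspaces. For an integer parameter $k\ge0$, the largest guess is
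$$\bar\omega=\frac{\sqrt{k+1}}{400\chi}.$$

A trial takes $(Z,\rho,\omega)$, where $\operatorname{rank}Z\le d$, and runs for $T$ iterations. Its parameters are
$$\lambda=\rho/\omega,\qquad \nu=4\omega\rho,\qquad \Gamma=\sqrt{5\rho^2+T\nu^2/d},\qquad \eta=\Gamma/M,\tag{3}$$
where

- for a separable loss, $T=\lceil450\chi+(800\chi\omega)^2/d\rceil$ and $M=5L$;
- for a general convex loss, $T=\lceil(300\chi)^2\rceil$ and $M=2L\sqrt T$.

**Preconditioning.** With balanced factors, (1) weights a singular direction of size $\sigma$ by $\sigma/(\sigma+\lambda)$. We round these weights to zero or one. Let $U,V$ contain the singular vectors of $Z$ whose singular values exceed $\lambda$, and set
$$\mathcal P^\perp Y=(I-UU^\top)Y(I-VV^\top),\qquad \mathcal PY=Y-\mathcal P^\perp Y.$$
Starting from $X_0=\mathcal PZ$, iteration $t$ obtains a slope $S_t$, forms $G_t=S_1+\dots+S_t$, and sets
$$X_t=X_0-\eta\,\mathcal PG_t+N_t,\qquad N_t=\Pi(-\eta\,\mathcal P^\perp G_t).\tag{4}$$
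The map $\Pi$ keeps the top $d$ singular triplets and projects their singular values onto $\{x\ge0:\sum_jx_j\le\nu\}$. Thus $\operatorname{rank}X_t\le3d$.

**Slopes.** For a general loss, take $S_t\in\partial\mathcal L(X_{t-1})$. For a separable loss, take $S_t=\mathcal A^*(z_t)$, where $z_t$ is computed coordinatewise. Suppress the index $i$, and put $u_j=\mathcal A_i(X_j)$ and $v_t^2=\sum_{j=1}^t(u_j-u_{j-1})^2$. Then
$$z_t\in\arg\min_z\Big\{t\,\ell^*(z)-z\Big(u_{t-1}+\sum_{j=1}^{t-1}u_j\Big)+\frac{v_{t-1}}{w}(z-c)^2\Big\},\tag{5}$$
with $z_t=c$ if $w=0$. When $v_{t-1}=0$, the minimizers are the elements of $\partial\ell(u_0)$. For the $\ell_1$ loss, (5) replaces the sign of the residual by
$$z_t=\operatorname{clip}_{[-1,1]}\frac{(u_{t-1}-y_i)+\sum_{j=1}^{t-1}(u_j-y_i)}{v_{t-1}}.$$

**Averaging.** The average $\bar X=\frac1T\sum_{t=1}^TX_t$ is only sketched. Let $\bar d=\lfloor(48\omega)^2\rfloor$ and $B_0=0$. Obtain $B_t$ by soft-thresholding the singular values of $B_{t-1}+N_t/T$ at its $(\bar d+1)$-st singular value. The trial returns $\tilde X=\mathcal P\bar X+B_T$. For a separable loss, $\mathcal L(\bar X)$ is available from the average of the vectors $\mathcal A(X_t)$.

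> **Algorithm 1.** Input: $d$, $k$, $L$, $\mu$, $\mathcal L_\star$, a matrix $Z_0$ of rank at most $d$, and $\rho_0>0$.
>
> For $e=0,1,2,\dots$:
> 1. Set $\rho=2^{-e}\rho_0$ and $\omega=\min\{\bar\omega,\sqrt{d/\chi}\}$.
> 2. Run the trial $(Z_e,\rho,\omega)$.
> 3. If $\omega<\bar\omega$ and $\mathcal L(\bar X)-\mathcal L_\star>\mu\rho/8$, *reject* the trial, set $\omega\leftarrow\min\{2\omega,\bar\omega\}$, and return to step 2.
> 4. Set $Z_{e+1}=[\tilde X]_d$.

**Remark 4.1.** For a separable loss, an iteration applies $\mathcal A$ and $\mathcal A^*$ once each. Between iterations the algorithm keeps $O(p+(m+n)d)$ numbers, since $G_t=\mathcal A^*(z_1+\dots+z_t)$ and $\omega^2\le4d$ (Appendix B).

The step $N_t$ needs a rank-$d$ truncated SVD, which (1) does not. When $k=0$, one may set $N_t=0$ with the same guarantee (Remark B.3). An iteration then needs only $S_tV$ and $S_t^\top U$, and its cost has the same order as that of (1).

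## 5. Convergence Analysis

### 5.1. Landscape Assumptions

We use the two assumptions of Giampouras et al., stated at a *level* $s\ge r$. Their setting is $s=d$.

**Assumption 5.1 (Restricted Lipschitz continuity).** $|\mathcal L(X)-\mathcal L(X')|\le L\|X-X'\|_F$ whenever $\operatorname{rank}(X-X')\le2s$.

**Assumption 5.2 (Restricted sharpness).** $\mathcal L(X)-\mathcal L_\star\ge\mu\|X-X_\star\|_F$ whenever $\operatorname{rank}X\le s$, where $\mu>0$.

Taking $X=0$ shows that $\chi=L/\mu\ge1$.

### 5.2. Main Results

**Theorem 5.3 (Convergence).** *Let $\mathcal L$ be convex and satisfy Assumptions 5.1 and 5.2 at level $s$. Let $d\ge r$ and $0\le k\le s-r$, and suppose that*
$$\|Z_0-X_\star\|_F\le\rho_0\le\frac{\sqrt{k+1}}{800\chi}\,\sigma_{r-\lfloor\bar\omega^2\rfloor}.\tag{6}$$
*In each of the following cases, Algorithm 1 satisfies $\|Z_e-X_\star\|_F\le2^{-e}\rho_0$ for all $e$.*

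*(a) If $\mathcal L$ is separable, computing $Z_e$ takes at most $C(\chi e+\chi^2r/d)$ iterations in total. If also $d\ge\chi\bar\omega^2$, and in particular if $k<d$, it takes at most $C\chi e$.*

*(b) If $\mathcal L$ is any convex loss and $k<d$, computing $Z_e$ takes at most $C\chi^2e$ iterations.*

The proof is in Appendix B. When $\bar\omega^2\ge r$, the right side of (6) is infinite, which gives the following.

**Corollary 5.4 (Global convergence).** *Let $\mathcal L$ be separable and satisfy the assumptions at a level $s\ge2(400\chi)^2r$, and take $k=\lfloor s/2\rfloor$. Let $d\ge r$, let $Z_0$ be any matrix of rank at most $d$, and let $\rho_0\ge\|Z_0-X_\star\|_F$. For $\epsilon\le1/2$, Algorithm 1 reaches error $\epsilon\rho_0$ within*
$$C\Big(\frac{\chi^2r}{d}+\chi\log\frac1\epsilon\Big)$$
*iterations.*

**Remark 5.5.** In the setting $s=d$, the choice $k=0$ is always valid. It gives the radius $\sigma_r/(800\chi)$, which contains the initialization region of Giampouras et al. It also uses the assumptions only at level $r$, so overestimating the rank does not worsen $\chi$. Larger values of $k$ widen the basin, and every $(400\chi)^2$ further units remove one more small singular value from (6).

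**Remark 5.6.** Like the Polyak step in (1), step 3 uses $\mathcal L_\star$. This value is never consulted if $d\ge\chi\bar\omega^2$, which includes the setting $s=d$. Otherwise one can avoid it by starting every epoch at $\omega=\bar\omega$, at a cost of $\lceil450\chi+4(k+1)/d\rceil$ iterations per epoch. Unlike (1), the algorithm needs bounds $L$ and $\mu$.

**Technical innovation.** The proof rests on three observations.

1. The regret of (5) is bounded by the expected seminorm of a Gaussian combination of the increments $X_t-X_{t-1}$. This combination has high rank, but its normal part has small nuclear norm, so Assumption 5.1 still controls it.
2. Restricting $N_t$ to rank $d$ costs only a *squared* error $\nu^2/d$ per iteration. A small search rank therefore lengthens a trial without stalling it.
3. Each singular value of $X_\star$ contributes only a geometric series to the total cost of rejections. This makes the term $\chi^2r/d$ additive and independent of $\kappa$.

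The next result explains why we do not keep the damping fixed.

**Proposition 5.7.** *There is a $2\times2$ problem with $r=1$ and $d=2$ that meets all hypotheses of Theorem 5.4 of Giampouras et al. (2025), and a run of OPSA on it that violates the conclusion.*

The proof is in Appendix D.

### 5.3. Iteration Complexity for Matrix Sensing

#### 5.3.1. Noiseless Matrix Sensing

Suppose $o=0$ and $\delta^-\|X\|_F\le\|\mathcal A(X)\|_1\le\delta^+\|X\|_F$ for all $X$ of rank at most $2s$. This mixed-norm RIP gives both assumptions, with $\chi=\delta^+/\delta^-$. The resulting bound cannot be improved.

**Theorem 5.8 (Lower bound).** *Let $\chi\ge10$. Consider noiseless problems, of any dimensions, with $\operatorname{rank}X_\star\le r$, $\|X_\star\|_F=1$, and the mixed-norm RIP at all ranks with $\delta^+/\delta^-\le\chi$. Let a deterministic method receive $y$ and make at most $t$ calls. Each call is either to $\mathcal A$ at a matrix of rank at most $b$, or to $\mathcal A^*$ at any vector.*

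*(i) If $tb\le\chi^2r/50$, its Frobenius error on some problem is at least $1/\sqrt2$.*

*(ii) For every $b$, its Frobenius error on some problem is at least $(1-4/\chi)^{2t+2}/\sqrt2$.*

The proof is in Appendix C. For the matching upper bound, apply Corollary 5.4 with $Z_0=0$, $\rho_0=1$ and $d=\lfloor b/3\rfloor$. For $b\ge3r$ and $\epsilon\le1/2$, the deterministic complexity of reaching error $\epsilon$ is therefore
$$\Theta\big(\chi^2r/b+\chi\log(1/\epsilon)\big).$$

#### 5.3.2. Robust Matrix Sensing

**Corollary 5.9 (Outliers).** *Suppose that, for all $X$ of rank at most $2s$,*
$$\|\mathcal A(X)\|_1\le\delta^+\|X\|_F,\qquad \|\mathcal A_{\mathcal S^c}(X)\|_1-\|\mathcal A_{\mathcal S}(X)\|_1\ge\delta^0\|X\|_F,$$
*with $\delta^0>0$. Then Theorem 5.3 and Corollary 5.4 apply with $\chi=\delta^+/\delta^0$.*

*Proof.* The first inequality gives Assumption 5.1. With $E=X-X_\star$, the triangle inequality gives $\mathcal L(X)-\mathcal L_\star\ge\|\mathcal A_{\mathcal S^c}(E)\|_1-\|\mathcal A_{\mathcal S}(E)\|_1$, and Assumption 5.2 follows. ∎

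**Remark 5.10.** Let $\mathcal A_i(X)=\langle A_i,X\rangle/p$ with standard Gaussian $A_i$. Fix $\mathcal S$ and suppose $\zeta=1-2|\mathcal S|/p>0$. With high probability, $\delta^+\lesssim1$ and $\delta^0\gtrsim\zeta$ once $p\gtrsim(m+n)s\,\zeta^{-2}\log(2/\zeta)$ (Charisopoulos et al., 2021). Hence $p\gtrsim(m+n)r\,\zeta^{-4}\log(2/\zeta)$ measurements, a number independent of $d$, give recovery from $Z_0=0$ in
$$O\Big(\frac{r}{d\zeta^2}+\frac1\zeta\log\frac1\epsilon\Big)$$
iterations.

## 6. Conclusions

For separable losses that are sharp at rank of order $\chi^2r$, every search rank $d\ge r$ allows global recovery, and additional columns shorten the search at the optimal deterministic rate. For non-separable losses we enlarge the basin but keep the factor $\chi^2$. Our constants are large and not optimized, and we report no experiments. We do not know whether randomized methods can avoid the term $\chi^2r/d$.

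# Supplementary Material

## A. Auxiliary Lemmata

In Appendices A and B, both assumptions hold at a level $s\ge r+k$. Put $\tau=L/\sqrt{k+1}$, so that $\tau\bar\omega=\mu/400$. Let $U_\star,V_\star$ contain the $r$ singular vectors of $X_\star$, and define $\mathcal P_\star^\perp$ from them as $\mathcal P^\perp$ was defined from $U,V$.

The first lemma is the usual block decomposition (cf. Recht et al., 2010).

**Lemma A.1.** *For every matrix $N$, we have $N-[N]_k=\sum_jM_j$ with $\operatorname{rank}M_j\le k+1$ and $\sum_j\|M_j\|_F\le\|N\|_*/\sqrt{k+1}$.*

*Proof.* For $j\ge1$, let $M_j$ collect the $k+1$ singular triplets starting at index $j(k+1)$. Then $\|M_j\|_F\le\sqrt{k+1}\,\sigma_{j(k+1)}(N)$, and $(k+1)\sum_j\sigma_{j(k+1)}(N)\le\|N\|_*$. ∎

**Lemma A.2.** *Every $X$, of any rank, satisfies*
$$\mathcal L(X)-\mathcal L_\star\ge\mu\|X-X_\star\|_F-2\tau\|\mathcal P_\star^\perp X\|_*.$$

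*Proof.* In singular bases of $X_\star$, write
$$X_\star=\begin{pmatrix}\Sigma_\star&0\\0&0\end{pmatrix},\qquad E=X-X_\star=\begin{pmatrix}E_{11}&E_{12}\\E_{21}&N\end{pmatrix},$$
so that $\|N\|_*=\|\mathcal P_\star^\perp X\|_*$.

First suppose $\operatorname{rank}N\le k$. For small $\theta>0$, add $\theta^2E_{21}(\Sigma_\star+\theta E_{11})^{-1}E_{12}$ to the lower right block of $X_\star+\theta E$. The result has Schur complement $\theta N$, hence rank at most $r+k$. The correction has rank at most $r$ and norm $O(\theta^2)$. Convexity and the two assumptions give
$$\theta(\mathcal L(X)-\mathcal L_\star)\ge\mathcal L(X_\star+\theta E)-\mathcal L_\star\ge\mu\theta\|E\|_F-O(\theta^2).$$
Letting $\theta\to0$ yields $\mathcal L(X)-\mathcal L_\star\ge\mu\|E\|_F$.

For general $N$, remove the blocks $M_j$ of Lemma A.1 one at a time. This changes the loss by at most $L\sum_j\|M_j\|_F$ and $\|E\|_F$ by at most $\sum_j\|M_j\|_F$. The claim follows from $L+\mu\le2L$. ∎

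For the remaining lemmata, fix a trial $(Z,\rho,\omega)$ with
$$\|Z-X_\star\|_F\le\rho,\qquad \omega\le\bar\omega.\tag{7}$$
For $x>0$, define
$$f(x)=\sum_{1\le i\le r:\ \sigma_i<x}\frac{\sigma_i}{x}.$$
Call the trial *admissible* if $f(2\rho/\omega)\le\omega^2$.

**Lemma A.3.**

*(a) Every $Y$ is a sum of matrices of rank at most $2s$ whose Frobenius norms add up to at most $\|Y\|_F+\|\mathcal P^\perp Y\|_*/\sqrt{k+1}$.*

*(b) If $\|\mathcal P^\perp X\|_*\le\nu$, then $\|\mathcal P_\star^\perp X\|_*\le7\omega\rho+2\omega\|X-X_\star\|_F$.*

*(c) If the trial is admissible, then $\|\mathcal P^\perp X_\star\|_*\le\nu$ and $\|X_0-X_\star\|_F\le3\rho$.*

*Proof.* Write $X_0=U\Sigma V^\top$, $q=\operatorname{rank}X_0$ and $E_0=Z-X_\star$. Note that $\|\mathcal P^\perp Z\|_{op}\le\lambda$.

(a) By the Eckart–Young theorem, $\sum_{i>r}\sigma_i(Z)^2\le\rho^2=\omega^2\lambda^2$. Hence $q\le r+\lfloor\bar\omega^2\rfloor\le r+k/2$. The matrix $\mathcal PY+[\mathcal P^\perp Y]_k$ therefore has rank at most $2q+k\le2s$, and its norm is at most $\|Y\|_F$. Lemma A.1 decomposes the remainder.

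(b) Since $U\Sigma=ZV$, we have $(I-U_\star U_\star^\top)U\Sigma=(I-U_\star U_\star^\top)E_0V$, which has Frobenius norm at most $\rho$. Thus $\|(I-U_\star U_\star^\top)U\|_F\le\rho/\lambda=\omega$, and likewise for $V$. Now use $\|AB\|_*\le\|A\|_F\|B\|_F$ and $\mathcal PY=UU^\top Y+(I-UU^\top)YVV^\top$ to get
$$\|\mathcal P_\star^\perp X_0\|_*\le\omega\rho,\qquad \|\mathcal P_\star^\perp\mathcal PY\|_*\le2\omega\|Y\|_F.$$
Apply these to $X=\mathcal P^\perp X+X_0+\mathcal P(X-Z)$. The total is at most $4\omega\rho+\omega\rho+2\omega(\|X-X_\star\|_F+\rho)$.

(c) Let $(\sigma,u,v)$ be a singular triplet of $X_\star$ with $\sigma\ge2\lambda$. Put $\alpha=\|(I-UU^\top)u\|_2$ and $\beta=\|(I-VV^\top)v\|_2$. Projecting $\sigma u=Zv-E_0v$ and $\sigma v=Z^\top u-E_0^\top u$ gives
$$\sigma\alpha\le\lambda\beta+\|E_0v\|_2,\qquad \sigma\beta\le\lambda\alpha+\|E_0^\top u\|_2.$$
Add these, and use $\alpha\beta\le(\alpha+\beta)^2/4$ and $(\sigma-\lambda)^2\ge\sigma\lambda/2$:
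$$\|\mathcal P^\perp(\sigma uv^\top)\|_*=\sigma\alpha\beta\le\frac{\|E_0v\|_2^2+\|E_0^\top u\|_2^2}{\lambda}.$$
Together these triplets contribute at most $2\rho^2/\lambda=2\omega\rho$ to $\|\mathcal P^\perp X_\star\|_*$. The others contribute at most $2\lambda f(2\lambda)\le2\omega\rho$. This proves the first bound.

For the second, $Z=X_0+\mathcal P^\perp Z$ is an orthogonal decomposition, so
$$\|X_0-X_\star\|_F^2\le\rho^2+2\langle\mathcal P^\perp Z,\mathcal P^\perp X_\star\rangle\le\rho^2+2\lambda\nu=9\rho^2.\qquad∎$$

**Lemma A.4.** *In each coordinate, with $\bar u=\frac1T\sum_{t=1}^Tu_t$, the rule (5) satisfies*
$$T\ell(\bar u)-\sum_{t=1}^T\big(z_tu_t-\ell^*(z_t)\big)\le\tfrac74\,wv_T.\tag{8}$$

*Proof.* If $w=0$, then $\ell$ is affine and both sides vanish. Otherwise put $\Delta_t=u_t-u_{t-1}$, $\phi_t(z)=\ell^*(z)-zu_t$, $H_0=0$, and
$$H_t(z)=\sum_{j=1}^t\phi_j(z)+\frac{v_{t-1}}w(z-c)^2.$$
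The point $z_t$ minimizes $H_t(z)+\Delta_tz$. For $z\in\operatorname{dom}\ell^*$ we have $|z-z_t|\le w$, so
$$H_t(z_t)-H_t(z)\le\Delta_t(z-z_t)-\frac{v_{t-1}}w(z-z_t)^2\le\frac{w\Delta_t^2}{\max\{|\Delta_t|,4v_{t-1}\}},$$
with $0/0=0$. Moreover, $\Delta_t^2=v_t^2-v_{t-1}^2$ and
$$v_t+v_{t-1}\le|\Delta_t|+2v_{t-1}\le\tfrac32\max\{|\Delta_t|,4v_{t-1}\}.$$
Hence $H_t(z_t)\le\inf H_t+\frac32w(v_t-v_{t-1})$.

Since $v_t$ is nondecreasing, also $H_t(z_t)\ge\phi_t(z_t)+\inf H_{t-1}$. Summing gives $\sum_t\phi_t(z_t)\le\inf H_T+\frac32wv_T$. Finally, $|z-c|\le w/2$ on the domain, so $\inf H_T\le-T\ell(\bar u)+wv_T/4$. ∎

Each slope $S_t$ is the gradient of an affine function $h_t\le\mathcal L$. For a general loss, this is $h_t(X)=\mathcal L(X_{t-1})+\langle S_t,X-X_{t-1}\rangle$. For a separable loss, it is $h_t(X)=\sum_i(z_{t,i}\mathcal A_i(X)-\ell_i^*(z_{t,i}))$.

Put $D_t=X_t-X_{t-1}$ and $Q=\sum_{t=1}^T\|D_t\|_F^2$. By (4), $\|\mathcal P^\perp D_t\|_*\le2\nu$.

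**Lemma A.5.** *In both cases,*
$$T\mathcal L(\bar X)-\sum_{t=1}^Th_t(X_t)\le M\sqrt Q+7\tau\nu T.\tag{9}$$

*Proof. General loss.* The subgradient inequality, Lemma A.3(a) and Assumption 5.1 give
$$\mathcal L(X_t)-h_t(X_t)\le\mathcal L(X_{t-1}+D_t)+\mathcal L(X_{t-1}-D_t)-2\mathcal L(X_{t-1})\le2L\|D_t\|_F+4\tau\nu.$$
Sum over $t$ and apply the Jensen and Cauchy–Schwarz inequalities.

*Separable loss.* If $\operatorname{rank}Y\le2s$, Assumption 5.1 gives
$$\sum_iw_i|\mathcal A_i(Y)|=\lim_{\theta\to\infty}\frac{\mathcal L(\theta Y)+\mathcal L(-\theta Y)-2\mathcal L(0)}{\theta}\le2L\|Y\|_F.\tag{10}$$
Each $\mathcal A_i$ is nonzero on some rank-one matrix, so each $w_i$ is finite. By Lemma A.3(a), every $Y$ then satisfies
$$\sum_iw_i|\mathcal A_i(Y)|\le2L\|Y\|_F+2\tau\|\mathcal P^\perp Y\|_*.$$
Take $Y=\sum_tg_tD_t$ with independent standard Gaussians $g_t$. Then
$$\mathbb E|\mathcal A_i(Y)|=\sqrt{2/\pi}\,v_{T,i},\qquad \mathbb E\|Y\|_F\le\sqrt Q,\qquad \mathbb E\|\mathcal P^\perp Y\|_*\le\sqrt{2/\pi}\cdot2\nu T.$$
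Therefore $\sum_iw_iv_{T,i}\le\sqrt{2\pi}\,L\sqrt Q+4\tau\nu T$. Sum (8) over $i$ and use $\frac74\sqrt{2\pi}<5$. ∎

## B. Proof of Convergence

**Lemma B.1.** *An admissible trial satisfies $\mathcal L(\bar X)-\mathcal L_\star\le\mu\rho/8$. For a general loss we assume here that $k<d$.*

*Proof.* Let $\mathcal K=\{X:\|\mathcal P^\perp X\|_*\le\nu\}$, a convex set, and define
$$\Phi_t(X)=\frac{\|X-X_0\|_F^2}{2\eta}+\sum_{j=1}^th_j(X).$$
Let $Y_t$ minimize $\Phi_t$ on $\mathcal K$, with value $m_t$. In particular, $Y_0=X_0$ and $m_0=0$.

Mirsky's inequality $\|A-B\|_F^2\ge\sum_i(\sigma_i(A)-\sigma_i(B))^2$ shows that $\Pi$ returns a nearest matrix of rank at most $d$ and nuclear norm at most $\nu$. It also preserves the range of $\mathcal P^\perp$. Hence $X_t$ minimizes $\Phi_t$ over those $X\in\mathcal K$ with $\operatorname{rank}\mathcal P^\perp X\le d$.

*Step 1: the cost of the rank constraint.* Let $N=\mathcal P^\perp Y_t$. If $N\ne0$, draw $d$ singular pairs $(u,v)$ of $N$ independently, with probabilities proportional to the singular values. Let $\hat N$ be the average of the corresponding matrices $\|N\|_*uv^\top$. If $N=0$, let $\hat N=0$.

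Then $\mathcal PY_t+\hat N$ is feasible for the problem solved by $X_t$. Also $\mathbb E\hat N=N$ and $\mathbb E\|\hat N-N\|_F^2\le\xi$, where $\xi=\nu^2/d$. Since $\Phi_t$ is quadratic,
$$\Phi_t(X_t)\le\mathbb E\,\Phi_t(\mathcal PY_t+\hat N)\le m_t+\frac{\xi}{2\eta}.$$
Strong convexity now gives $\|X_t-Y_t\|_F^2\le\xi$.

*Step 2: telescoping.* By strong convexity of $\Phi_{t-1}$,
$$m_t+\frac\xi{2\eta}\ge\Phi_{t-1}(X_t)+h_t(X_t)\ge m_{t-1}+\frac{\|X_t-Y_{t-1}\|_F^2}{2\eta}+h_t(X_t).$$
Step 1 at time $t-1$ gives $\|X_t-Y_{t-1}\|_F^2\ge\frac12\|D_t\|_F^2-\xi$. By Lemma A.3(c), $X_\star\in\mathcal K$ and $m_T\le\Phi_T(X_\star)\le T\mathcal L_\star+9\rho^2/(2\eta)$. Summing over $t$ yields
$$\sum_{t=1}^Th_t(X_t)+\frac Q{4\eta}\le T\mathcal L_\star+\frac{\Gamma^2}\eta.$$
Add (9), and use $M\sqrt Q-Q/(4\eta)\le\eta M^2$ and $\eta=\Gamma/M$:
$$\mathcal L(\bar X)-\mathcal L_\star\le\frac{2M\Gamma}T+7\tau\nu.\tag{11}$$

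*Step 3: constants.* We have $7\tau\nu\le28\tau\bar\omega\rho=0.07\mu\rho$. It suffices to show $2M\Gamma/T\le0.05\mu\rho$.

For a separable loss, this is equivalent to
$$T^2\ge2\cdot10^5\chi^2+T(800\chi\omega)^2/d,$$
which holds by the choice of $T$. For a general loss, $k+1\le d$ gives
$$\Big(\frac{2M\Gamma}{T\mu\rho}\Big)^2=\frac{80\chi^2}T+\frac{256\chi^2\omega^2}d\le0.0009+0.0016=0.05^2.\qquad∎$$

**Lemma B.2.** *If a trial, admissible or not, satisfies $\mathcal L(\bar X)-\mathcal L_\star\le\mu\rho/8$, then $\|[\tilde X]_d-X_\star\|_F\le\rho/2$.*

*Proof.* Since $\|\mathcal P^\perp\bar X\|_*\le\nu$, Lemmata A.2 and A.3(b) give
$$\mu\rho/8\ge0.99\,\mu\|\bar X-X_\star\|_F-0.035\,\mu\rho.$$
Thus $\|\bar X-X_\star\|_F\le\rho/6$.

Next, $\bar X-\tilde X=\sum_tW_t$, where $W_t=B_{t-1}+N_t/T-B_t$ is the part removed by soft-thresholding. The top $\bar d+1$ singular values of $W_t$ are equal, so
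$$\|W_t\|_F^2\le\|W_t\|_{op}\|W_t\|_*\le\frac{\|W_t\|_*^2}{\bar d+1}.$$
Moreover, $\|W_t\|_*+\|B_t\|_*=\|B_{t-1}+N_t/T\|_*\le\|B_{t-1}\|_*+\nu/T$, so $\sum_t\|W_t\|_*\le\nu$. Hence $\|\bar X-\tilde X\|_F\le\nu/\sqrt{\bar d+1}\le\rho/12$, and $\|\tilde X-X_\star\|_F\le\rho/4$.

Since $d\ge r$, we have $\|[\tilde X]_d-\tilde X\|_F\le\|X_\star-\tilde X\|_F$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 5.3.**

*Accuracy.* Suppose $\|Z_e-X_\star\|_F\le\rho=2^{-e}\rho_0$. Then every trial of epoch $e$ satisfies (7). By (6), $2\rho/\bar\omega\le\sigma_{r-\lfloor\bar\omega^2\rfloor}$. So $f(2\rho/\bar\omega)$ has at most $\lfloor\bar\omega^2\rfloor$ terms, each less than one, and a trial with $\omega=\bar\omega$ is admissible.

The last trial of the epoch therefore has $\mathcal L(\bar X)-\mathcal L_\star\le\mu\rho/8$, either by the test in step 3 or by Lemma B.1. Lemma B.2 completes the induction.

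*First trials.* The first trial of an epoch has $\omega^2\le d/\chi$. It takes at most $C\chi$ iterations in case (a), and at most $C\chi^2$ in case (b). If $d\ge\chi\bar\omega^2$, which holds when $k<d$, this trial has $\omega=\bar\omega$ and is the only one. This proves (b) and the second claim of (a).

*Rejected trials.* Now let $\omega_0=\sqrt{d/\chi}<\bar\omega$. A rejected trial has $\omega=2^j\omega_0$ for some integer $j\ge0$. By Lemma B.1 it is not admissible, so $\omega^2<f(x)$ at $x=2\rho/\omega$. The point $x$ lies in the grid $\Lambda=\{2^j\rho_0/\omega_0:j\in\mathbb Z\}$, and distinct trials have distinct pairs $(x,\omega)$.

For fixed $x$, the possible values of $\omega^2$ below $f(x)$ sum to at most $\frac43f(x)$. For fixed $i$, the numbers $\sigma_i/x$ with $x\in\Lambda$ and $x>\sigma_i$ sum to at most $2$. Therefore, over the entire run,
$$\sum_{\text{rejected trials}}\omega^2\le\frac43\sum_{x\in\Lambda}f(x)\le\frac{8r}3.$$

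Every trial other than the first of its epoch follows a rejected trial with some parameter $\omega\ge\omega_0$, and its own parameter is at most $2\omega$. Since $\chi\le\chi^2\omega^2/d$, its length is at most $C\chi^2\omega^2/d$. These trials together take at most $C\chi^2r/d$ iterations, which proves (a).

Finally, $f\le r$, so every rejected trial has $\omega^2<r$. Every trial thus has $\omega^2\le4d$, as stated in Remark 4.1. ∎

**Remark B.3.** If $k=0$, the theorem also holds with $N_t=0$. In Lemma B.1, replace $\mathcal K$ by the range of $\mathcal P$, so that $X_t=Y_t$, and compare with $\mathcal PX_\star$ in place of $X_\star$. We have $\|X_0-\mathcal PX_\star\|_F\le\rho$ and $\mathcal L(\mathcal PX_\star)\le\mathcal L_\star+L\nu=\mathcal L_\star+\tau\nu$. The term $7\tau\nu T$ is absent from (9), because $\mathcal P^\perp D_t=0$. Hence (11) still holds, and the rest of the proof is unchanged.

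## C. Proof of Theorem 5.8

In any dimension, let $\mathcal E$ be the matrix whose rows are all the sign vectors, divided by their number. Khintchine's inequality gives $\frac12\|x\|_2\le\|\mathcal Ex\|_1\le\|x\|_2$.

We take $\mathcal A=\mathcal E\mathcal B$, where $\mathcal B$ has Euclidean condition number at most $\chi/2$. A call to $\mathcal A$ is answered by one call to $\mathcal B$ at the same matrix, and a call to $\mathcal A^*$ by one call to $\mathcal B^*$. We construct $\mathcal B$ in response to the calls, with $\mathcal BX_\star$ fixed in advance.

**(i)** Let $m=n=K=tb+2r$. For $F\in\mathbb R^{K\times r}$ with orthonormal columns and a linear isometry $\mathcal O:\mathbb R^{K\times K}\to\mathbb R^{K^2+t}$, put
$$X_\star=\frac{FF^\top}{\sqrt r},\qquad \mathcal BX=\Big(\frac{\operatorname{tr}X}{\sqrt K},\ \mathcal O\big(X-\langle X,X_\star\rangle X_\star\big)\Big).$$
Then $\mathcal BX_\star=(\sqrt{r/K},0)$ for all $F$ and $\mathcal O$.

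*Conditioning.* Clearly $\|\mathcal BX\|_2\le\sqrt2\|X\|_F$. Write $X=aX_\star+Y$ with $Y\perp X_\star$. Then $\|Y\|_F\le\|\mathcal BX\|_2$ and
$$|a|\sqrt{r/K}\le\frac{|\operatorname{tr}X|}{\sqrt K}+\|Y\|_F\le\sqrt2\,\|\mathcal BX\|_2.$$
So $\|X\|_F^2\le(3K/r)\|\mathcal BX\|_2^2$. The condition number is at most $\sqrt{6K/r}\le\sqrt{0.12\chi^2+12}\le\chi/2$.

*Answers.* We keep $\mathcal O$ defined only on the span $\mathcal W$ of the matrices queried so far.

- An adjoint query $(\alpha,w)$ is answered by $\alpha I/\sqrt K+(\mathcal O|_{\mathcal W})^*w$.
- If a forward query $X$ enlarges $\mathcal W$, we map the new orthonormal basis element to a unit vector orthogonal to all earlier images and all earlier $w$. Every forward query is answered by $(\operatorname{tr}X/\sqrt K,\mathcal OX)$.

At the end we complete $\mathcal O$ by the same rule, for which dimension $K^2+t$ suffices. For each adjoint query, $\mathcal O^*w$ then equals the vector $(\mathcal O|_{\mathcal W})^*w\in\mathcal W$ used at that time. All answers are therefore correct provided that $X_\star\perp\mathcal W$.

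The queried matrices have a common kernel of dimension at least $K-tb=2r$. Any $F$ with columns in this kernel gives $X_\star\perp\mathcal W$. Two such choices with orthogonal ranges produce the same transcript and targets at distance $\sqrt2$. The output is at distance at least $1/\sqrt2$ from one of them.

**(ii)** This is the classical chain argument for linear equations (Nemirovsky, 1992; see also Dereziński et al., 2026). Let $m=K=4t+4$, $n=1$ and $\theta=1-4/\chi$. For orthonormal bases $(p_i)$ and $(q_i)$ of $\mathbb R^K$, with $p_{K+1}=q_0=0$, put
$$\mathcal Bq_i=p_i-\theta p_{i+1},\qquad X_\star=\gamma\sum_{i=1}^K\theta^{i-1}q_i,$$
where $\gamma$ normalizes $X_\star$. Then $\mathcal B^*p_i=q_i-\theta q_{i-1}$ and $\mathcal BX_\star=\gamma p_1$. The condition number is at most $2/(1-\theta)=\chi/2$.

Fix $p_1$ and $q_1$. Suppose $p_i,q_i$ have been fixed for $i\le a$. At a forward query, choose $q_{a+1}$ so that the query lies in the span of $q_1,\dots,q_{a+1}$. At an adjoint query, choose $p_{a+1}$ in the same way. Then extend both bases to index $a+2$, which determines the answer.

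After $t$ calls, $a\le2t+1$. Choose the next $q_i$ so that the output lies in the span of $q_1,\dots,q_{K/2}$, and complete both bases. The squared error is at least
$$\gamma^2\sum_{i>K/2}\theta^{2(i-1)}=\frac{\theta^K}{1+\theta^K}\ge\frac{\theta^K}2.\qquad∎$$

## D. Proof of Proposition 5.7

Let $X_\star=\operatorname{diag}(1,0)$ and $\mathcal L(X)=\sum_{i,j}|(X-X_\star)_{ij}|$. The assumptions hold with $L=2$ and $\mu=1$. The theorem in question prescribes $\lambda=1/20$ and $\eta_t=\mathcal L(\mathbf L_t\mathbf R_t^\top)/\gamma_t$, where
$$\gamma_t=\|S_t\mathbf R_t(\mathbf R_t^\top\mathbf R_t+\lambda I)^{-1/2}\|_F^2+\|S_t^\top\mathbf L_t(\mathbf L_t^\top\mathbf L_t+\lambda I)^{-1/2}\|_F^2.$$

Start from $\mathbf L_0=\mathbf R_0=\operatorname{diag}(1,b_0)$ with $b_0=10^{-6}$. The initial distance in that paper's metric is at most $\sqrt{2\lambda}\,b_0$, which is below the required $2.5\cdot10^{-6}$. The asserted conclusion is
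$$\|\mathbf L_t\mathbf R_t^\top-X_\star\|_F\le3.75\cdot10^{-6}\cdot0.97^{t/2}\quad\text{for all }t.\tag{12}$$

At $\mathbf L_t=\mathbf R_t=\operatorname{diag}(a_t,b_t)$, choose the subgradient $S_t=\operatorname{diag}(\pm1,1)$, with the plus sign when $a_t^2\ge1$. The iterates keep this form, and
$$b_{t+1}=b_t\Big(1-\frac{\eta_t}{b_t^2+\lambda}\Big).$$

Suppose (12) holds. Then $a_t^2\ge1/2$, so $\gamma_t\ge2a_t^2/(a_t^2+\lambda)\ge1$ and $\eta_t\le7.5\cdot10^{-6}\cdot0.97^{t/2}$. It follows that $\sum_t\eta_t/\lambda<1/2$, and hence $b_t\ge b_0/2$ for all $t$. The error then never falls below $b_0^2/4$, which contradicts (12). ∎

One step of the published proof that fails on this example is its Lemma A.2.2. That lemma bounds the factor distance by a multiple of the matrix error, whereas here the two are of order $b_0$ and $b_0^2$.
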